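# On the Best Convergence Factors of Contractive Stationary Methods for Augmented Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Jiang and Zheng [J. Comput. Math. 28 (2010), pp. 901–912] found parameters for which the GSOR method is a contraction in a norm that does not involve the off-diagonal block $B$. We determine how fast a method with this property can converge. We allow every stationary method that uses scalar coefficients, finitely many stored vectors and $N$ products with $A^{-1}B$ or $Q^{-1}B^T$ per step. We also allow every norm on the stored vectors that is independent of $B$, provided that the dimension is at least the square of their number. The spectrum of the preconditioned Schur complement ranges over an interval with endpoint ratio $\kappa$.

For $N=2$, the cost of GSOR, the worst-case convergence factor of a contractive method is at least $(\kappa-4)/(\kappa+4)$. If the norm bound also holds for nearly singular and singular systems, the best factor is $1-4/\kappa+O(\kappa^{-2})$, and GSOR attains it. For each fixed $N\ge3$, the best factor is $1-(N-2)/\sqrt\kappa+O(\kappa^{-3/4})$, and an explicit relaxation method attains it. Optimal GSOR has rate about $1/\sqrt\kappa$ per product, so contraction costs asymptotically two products per step.

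*Mathematics subject classification:* 65F10, 65F35.

*Key words:* Contraction factor, Augmented linear system, GSOR method, Lower bound.

## 1. Introduction

Consider the augmented linear system

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1.1}$$

with $A\in\mathbb R^{m\times m}$ symmetric positive definite, $B\in\mathbb R^{m\times n}$ and $m\ge n$. Let $Q$ be a symmetric positive definite preconditioner for $B^TA^{-1}B$. Suppose that the eigenvalues of $Q^{-1}B^TA^{-1}B$ lie in $[\mu_{\min},\mu_{\max}]$, where $\mu_{\min}>0$ and $\kappa=\mu_{\max}/\mu_{\min}>1$.

Bai, Parlett and Wang [1] extended the SOR-like method of [4] to the following iteration. Its behaviour on singular systems was analyzed in [14].

**Method 1.1** (GSOR [1]). *For $j=0,1,\dots$, compute*

$$\begin{aligned}x^{(j+1)}&=(1-\omega)x^{(j)}+\omega A^{-1}(b-By^{(j)}),\\ y^{(j+1)}&=y^{(j)}+\tau Q^{-1}(B^Tx^{(j+1)}+q).\end{aligned}$$

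The optimal convergence factor of GSOR is $\rho_*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. A small spectral radius does not prevent the error from growing for many steps. Chen, Jiang and Zheng [3] therefore studied the iteration matrix in the norm

$$|||(x,y)|||^2=x^TAx+\vartheta\,y^TQy,\tag{1.2}$$

and gave sufficient conditions for it to be a contraction or a semi-contraction. They take $\vartheta=1$. Any other $\vartheta>0$ amounts to rescaling $Q$ and $\tau$.

The norm (1.2) does not involve $B$. This is what gives the contraction property its content, since a norm adapted to $B$ makes every convergent method a contraction. We ask how far the results of [3] can be improved by changing the parameters, the norm and the method itself, as long as the norm stays independent of $B$.

We consider stationary methods with scalar coefficients that store $p$ vectors and use $N$ products per step. We call such a method *contractive* if its iteration matrix, acting on all stored vectors, has norm at most one in some norm independent of $B$. Let $\rho$ be its worst-case convergence factor. For $n\ge p^2$ we prove the following.

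1. **Two products do not allow acceleration.** If $N=2$ and the contraction factor is at most $\gamma$, where $\gamma\ge1$, then
$$\kappa\Big(\frac{1-\rho}{1+\rho}\Big)^2\le4\,\frac{\gamma-\rho}{\gamma+\rho}.$$
GSOR shows that this is sharp up to the factor 4. Among methods that stay contractive for all spectra in $[0,\mu_{\max}]$, GSOR is optimal for $\kappa\le4$ and optimal up to $O(\kappa^{-2})$ for large $\kappa$ (Theorems 3.1 and 4.1).

2. **Three products do, and two products are always lost.** For fixed $N\ge3$, the best convergence factor of a contractive method is
$$1-\frac{N-2}{\sqrt\kappa}+O(\kappa^{-3/4}).$$
It is attained in the norm (1.2), with only $x$ and $y$ stored between steps (Theorems 3.2 and 4.2). For comparison, $\rho_*^{N/2}=1-N/\sqrt\kappa+O(\kappa^{-1})$.

For block diagonal energy norms such as (1.2), we also obtain lower bounds for any finite number of steps with varying coefficients (Theorem 3.3).

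The paper [3] contains no lower bounds. Norm minimization for the classical SOR operator is treated in [5, 6], for one family of methods in one norm. The closest results that we know for general methods concern gradient iterations. Lessard and Seiler [7] bound the rates that can be certified for methods with arbitrary memory. Ugrinovskii, Petersen and Shames optimize the local rate of the heavy ball method under the circle criterion [11], and prove its optimality on quadratics by analytic interpolation [12]. Our use of a function with positive real part in Theorem 3.1 is in the spirit of [12]. The number $N-2$ is reminiscent of the bound $s-1$ on the imaginary stability interval of an explicit $s$-stage Runge–Kutta method [13]. To our knowledge, the lower bounds below are new.

Section 2 defines the methods and reduces arbitrary norms to quadratic ones. Section 3 proves the lower bounds, and Section 4 gives methods that attain them.

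## 2. Contraction Factors of $N$-Product Methods

Fix $A$, $Q$, $\mu_{\min}$ and $\mu_{\max}$. Let $\mathcal B$ be the set of all $B$ for which the spectrum of $Q^{-1}B^TA^{-1}B$ lies in $[\mu_{\min},\mu_{\max}]$. Define $\mathcal B_0$ in the same way with $[0,\mu_{\max}]$.

A *state* is a pair $(X,Y)\in\mathbb R^{m\times p_1}\times\mathbb R^{n\times p_2}$, where $p_1,p_2\ge1$. Its $p=p_1+p_2$ columns are the stored vectors.

An *$N$-product step* computes a new state from these columns and the vectors $A^{-1}b$, $Q^{-1}q$ by a fixed sequence of operations. Exactly $N$ of the operations are products

$$v\mapsto A^{-1}Bv\qquad\text{or}\qquad w\mapsto Q^{-1}B^Tw.$$

The others are real linear combinations within the $x$-space or within the $y$-space, with coefficients independent of $B$, $b$, $q$ and the state. We write $\mathcal H(B)$ for the linear part of the step.

An *$N$-product method* repeats one such step. We require that its *convergence factor*

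$$\rho=\max_{B\in\mathcal B}\rho(\mathcal H(B))$$

be less than one, and that the first columns of $X$ and $Y$ at the fixed point solve (1.1) for all $B\in\mathcal B$ and all $b,q$. GSOR is a 2-product method, and so are its variants with any number of extrapolation or momentum terms.

Given a norm on the states that does not depend on $B$, the *contraction factor* is $\max_{B\in\mathcal B}\|\mathcal H(B)\|$. The method is *contractive* if this is at most one for some such norm. It is *semi-contractive* if the same holds with $\mathcal B_0$ in place of $\mathcal B$. Requiring a contraction factor strictly below one does not change the optimal values; see Remark 4.1.

Put $\sigma_0=\kappa^{-1/2}$ and $\bar B=\mu_{\max}^{-1/2}A^{-1/2}BQ^{-1/2}$. Then $B\in\mathcal B$ means that the singular values $\sigma_i$ of $\bar B$ lie in $[\sigma_0,1]$. From now on we use the coordinates $(A^{1/2}X,Q^{1/2}Y)$.

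In singular vector bases of $\bar B$, the map $\mathcal H(B)$ acts on the $i$th rows of $X$ and $Y$, for $i\le n$, by a matrix $M(\sigma_i)$. Here

$$M(\sigma)=\begin{pmatrix}M_{11}(\sigma)&M_{12}(\sigma)\\M_{21}(\sigma)&M_{22}(\sigma)\end{pmatrix}$$

is a real $p\times p$ matrix polynomial, which we call the *symbol*. On the remaining rows of $X$ the map acts by $M_{11}(0)$.

**Lemma 2.1.** *The symbol of an $N$-product step, $N\ge2$, has the following properties.*

*(a) Its degree is at most $N$. Its diagonal blocks are even and its off-diagonal blocks are odd.*

*(b) One block has degree at most $N-2$. This block is diagonal for even $N$ and off-diagonal for odd $N$.*

*(c) $\det(zI-M(\sigma))=\chi(z,\sigma^2)$, where $\chi(z,t)$ is a polynomial of degree at most $N/2$ in $t$.*

*(d) For an $N$-product method, $\chi(1,0)=0$.*

*Proof.* Each product contributes a factor $\sigma$ and passes from one space to the other. This gives (a).

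A term $\sigma^N$ must pass through all the products, so it occurs only in the block column that feeds the first product. The other block column has degree at most $N-1$, and (b) follows by parity.

Let $\xi$ be a row of the state, written as a column, and let $\pi\in\mathbb R^N$ list the corresponding results of the products. Then $\pi=\sigma(F\xi+T\pi)$ with $T$ strictly lower triangular, and the new row is $M(0)\xi+E\pi$, for constant matrices $E,F,T$. Hence

$$\det(zI-M(\sigma))=\det\begin{pmatrix}zI-M(0)&-E\\-\sigma F&I-\sigma T\end{pmatrix}.$$

Only $N$ rows contain $\sigma$, and the determinant is even in $\sigma$ by (a). This proves (c).

For (d), take $\bar B=\sigma(I,0)^T$, $b=0$ and $q=Q^{1/2}e_1$. The solution satisfies $Q^{1/2}y=e_1/(\mu_{\max}\sigma^2)$. The first row of the fixed point is $(I-M(\sigma))^{-1}f(\sigma)$ for a vector polynomial $f$. One entry of this rational function equals $1/(\mu_{\max}\sigma^2)$ on $[\sigma_0,1]$, and thus identically. Therefore $I-M(0)$ is singular. $\square$

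The next lemma reduces arbitrary norms to quadratic ones. It uses convex duality for Gram matrices, a device familiar from the construction of Lyapunov functions; compare [10].

**Lemma 2.2.** *Let $n\ge p^2$, and let $\mathcal I$ be $[\sigma_0,1]$ or $[0,1]$. Suppose that, in some norm, $\|\mathcal H(B)\|\le\gamma$ whenever the singular values of $\bar B$ lie in $\mathcal I$. Then for every $\gamma'>\gamma$ there is a real nonsingular $S=\operatorname{diag}(S_1,S_2)$ such that*

$$\|SM(\sigma)S^{-1}\|_2\le\gamma'\qquad(\sigma\in\mathcal I).$$

*Proof.* The admissible set is invariant under $\bar B\mapsto U\bar BV^T$ for orthogonal $U,V$. We may therefore replace the norm by $\max_{U,V}\|(UX,VY)\|$ without losing the bound $\gamma$. A real square matrix of spectral norm at most one is a convex combination of orthogonal matrices. Hence the new norm satisfies

$$\|(C_1X,C_2Y)\|\le\|(X,Y)\|\qquad\text{if }\|C_1\|_2,\|C_2\|_2\le1.\tag{2.1}$$

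Let $\mathcal K$ be the convex hull of the pairs

$$\big(\eta_1\eta_1^T-\gamma'^2\xi_1\xi_1^T,\ \ \eta_2\eta_2^T-\gamma'^2\xi_2\xi_2^T\big),$$

where $\xi=(\xi_1,\xi_2)$ is a real unit vector, $\sigma\in\mathcal I$ and $\eta=M(\sigma)\xi$. The set $\mathcal K$ is compact and lies in a space of dimension less than $p^2$.

Suppose that $\mathcal K$ contains a pair of positive semidefinite matrices. By Carathéodory's theorem, this pair is a convex combination of $n$ generators, with weights $w_i\ge0$ and data $\xi^{(i)},\sigma_i$. Take $\bar B$ diagonal with entries $\sigma_i$. Let $(X,Y)\neq0$ have rows $\sqrt{w_i}\,\xi^{(i)}$, the remaining rows of $X$ being zero. Its image $(X',Y')$ under $\mathcal H(B)$ satisfies

$$X'^TX'\succeq\gamma'^2X^TX,\qquad Y'^TY'\succeq\gamma'^2Y^TY.$$

Thus $\gamma'X=C_1X'$ and $\gamma'Y=C_2Y'$ with $\|C_1\|_2,\|C_2\|_2\le1$. By (2.1), $\gamma'\|(X,Y)\|\le\gamma\|(X,Y)\|$, a contradiction.

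So $\mathcal K$ can be strictly separated from the cone of positive semidefinite pairs. There are $P_1,P_2\succeq0$ with $\operatorname{tr}(P_1K_1)+\operatorname{tr}(P_2K_2)<0$ for all $(K_1,K_2)\in\mathcal K$. By compactness we may take $P_1,P_2\succ0$. Now set $S_i=P_i^{1/2}$. $\square$

The similarity by $S$ preserves all the properties in Lemma 2.1.

## 3. Lower Bounds for Convergence Factors

We begin with methods that have the cost of GSOR.

**Theorem 3.1.** *Consider a 2-product method with $n\ge p^2$. Then $\rho\ge\rho_*$, and the following statements hold.*

*(a) If the contraction factor is at most $\gamma$, where $\gamma\ge1$, then*

$$\kappa\Big(\frac{1-\rho}{1+\rho}\Big)^2\le4\,\frac{\gamma-\rho}{\gamma+\rho}.\tag{3.1}$$

*In particular, a contractive method has $\rho\ge(\kappa-4)/(\kappa+4)$.*

*(b) If the method is semi-contractive, then*

$$\rho^2\ge1-\frac{8}{\kappa+3+4/\sqrt\kappa}.\tag{3.2}$$

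*For $\kappa>4$ this implies $\rho>\rho_*$.*

*Proof.* By Lemma 2.1, $\chi(z,t)=\chi_0(z)+t\chi_1(z)$, and $\chi_0(1)=0$.

We first use the convergence of the method. The function

$$W(z)=\frac{\chi(z,1)}{\chi(z,1/\kappa)}$$

is analytic for $|z|>\rho$, with $W(\infty)=1$ and $W(1)=\kappa$. It takes no value in $(-\infty,0]$ there, since otherwise $\chi(z,t)=0$ for some $t\in[1/\kappa,1]$. Hence $P=\sqrt W$ has positive real part. As $P$ is not constant, $\rho>0$. The Herglotz representation gives a probability measure $\nu$ such that, for real $z>\rho$,

$$P(z)=\int K_\phi(z)\,d\nu(\phi),\qquad K_\phi(z)=\frac{z^2-\rho^2}{z^2-2\rho z\cos\phi+\rho^2}.\tag{3.3}$$

In particular $\sqrt\kappa=P(1)\le(1+\rho)/(1-\rho)$, which is the classical bound $\rho\ge\rho_*$.

We next use the norm bound. Let $\alpha=1/\kappa$ in case (a), and let $\alpha=0$, $\gamma=1$ in case (b). We claim that

$$(z-\gamma)\,\chi(z,1)\le(z+\gamma)\,\chi(z,\alpha)\qquad(z>\gamma).\tag{3.4}$$

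Choose $\gamma'\in(\gamma,z)$. By Lemma 2.2 we may assume $\|M(\sigma)\|_2\le\gamma'$ for $\sigma^2\in[\alpha,1]$. One diagonal block is constant. The argument is symmetric in the two blocks, so let it be $M_{11}$. The matrix

$$\Sigma(t)=M_{22}+M_{21}(zI-M_{11})^{-1}M_{12}$$

is then affine in $t=\sigma^2$.

For $\xi_1=(zI-M_{11})^{-1}M_{12}\xi_2$, the matrix $M$ maps $(\xi_1,\xi_2)$ to $(z\xi_1,\Sigma\xi_2)$. Since $z>\gamma'$, it follows that $\|\Sigma(t)\|_2\le\gamma'$ on $[\alpha,1]$. At $t=(1+h)\alpha-h$ with $h\ge0$, we therefore have $\|\Sigma(t)\|_2\le(1+2h)\gamma'$. Whenever $(1+2h)\gamma'<z$, this yields

$$(1+h)\chi(z,\alpha)-h\chi(z,1)=\det(zI-M_{11})\det(zI-\Sigma(t))>0.$$

Letting $h\uparrow(z-\gamma')/(2\gamma')$ and then $\gamma'\downarrow\gamma$ proves (3.4).

(a) The function

$$K_\phi(z)\,\frac{z-\rho}{z+\rho}=\Big(1+\frac{2\rho z(1-\cos\phi)}{(z-\rho)^2}\Big)^{-1}$$

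is nondecreasing for $z>\rho$. Thus (3.3) and (3.4) give, for $z>\gamma\ge1$,

$$\kappa\Big(\frac{1-\rho}{1+\rho}\Big)^2\le W(z)\Big(\frac{z-\rho}{z+\rho}\Big)^2\le\frac{z+\gamma}{z-\gamma}\Big(\frac{z-\rho}{z+\rho}\Big)^2.$$

Take $z=\gamma^2/\rho$ and write $T=(\gamma-\rho)/(\gamma+\rho)$. The right-hand side becomes $4T/(1+T^2)^2\le4T$.

(b) Here (3.4) reads $2\chi_0(z)\ge(z-1)\chi_1(z)$ for $z>1$. Hence $2\chi_0'(1)\ge\chi_1(1)=\chi(1,1)>0$, and

$$-\frac{P'(1)}{P(1)}=\frac{\kappa-1}{2}\cdot\frac{\chi_0'(1)}{\chi_1(1)}\ge\frac{\kappa-1}{4}.$$

Put $\lambda=(1+\rho^2)/(1-\rho^2)$ and $K=K_\phi(1)$. Differentiation gives $-K_\phi'(1)=K^2-\lambda K$. The number $K$ lies between $(1-\rho)/(1+\rho)$ and its reciprocal, which are the roots of $K^2-2\lambda K+1$. So $-K_\phi'(1)\le\lambda K-1$.

Integration gives $-P'(1)\le\lambda\sqrt\kappa-1$. Therefore $\lambda\ge(\kappa-1)/4+1/\sqrt\kappa$, which is (3.2). Finally, the right-hand side of (3.2) exceeds $\rho_*^2$ exactly when $(\sqrt\kappa-1)(\sqrt\kappa-2)>0$. $\square$

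We turn to general $N$. In the rest of this section $\kappa\ge2$ and $k=N-2$. The letter $C$ denotes positive constants that depend only on $N$. In particular, they do not depend on the number of stored vectors.

A polynomial of degree $N$ that is bounded by one on $[-1,1]$ obeys a bound of the form $1+N|\operatorname{Im}\sigma|+O(|\sigma|^2)$ near the origin. The main step is to show that, for symbols, $N$ can be replaced by $N-2$.

**Lemma 3.1.** *Let $N\ge2$, let $M$ satisfy Lemma 2.1(a),(b), and let $\|M(\sigma)\|_2\le\gamma$ on $[\sigma_0,1]$. Then, for complex $|\sigma|\le1$,*

$$\ln\|M(\sigma)\|_2\le\ln\gamma+k|\operatorname{Im}\sigma|+C(|\sigma|^2+\sigma_0^2).\tag{3.5}$$

*Proof.* Interpolation at $N+1$ fixed points of $[3/4,1]$ shows that the coefficients of $M$ have norm at most $C\gamma$. By parity, the bound $\gamma$ also holds on $[-1,-\sigma_0]$. On $[-\sigma_0,\sigma_0]$, the polynomial $M$ differs from its linear interpolant at $\pm\sigma_0$ by at most $C\gamma\sigma_0^2$. After dividing by $\gamma(1+C\sigma_0^2)$, we may thus assume $\|M\|_2\le1$ on $[-1,1]$.

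Write

$$M(0)=\begin{pmatrix}D_1&0\\0&D_2\end{pmatrix},\qquad M'(0)=\begin{pmatrix}0&U\\V&0\end{pmatrix}.$$

Let $\xi,\zeta$ be complex unit vectors, with the phase of $\zeta$ chosen so that $\zeta^*M(0)\xi=1-\delta$, $0\le\delta\le1$. Put $\alpha=\zeta_1^*U\xi_2$ and $\beta=\zeta_2^*V\xi_1$. It suffices to prove

$$|1-\delta+\sigma(\alpha+\beta)|\le1+k|\operatorname{Im}\sigma|+C|\sigma|^2.\tag{3.6}$$

When $\delta=0$, the choices of $t$ below are understood as limits $t\downarrow0$.

*Step 1.* Multiplying both $\xi_2$ and $\zeta_2$ by $e^{i\phi}$ leaves $\delta$ unchanged and replaces $(\alpha,\beta)$ by $(e^{i\phi}\alpha,e^{-i\phi}\beta)$. For every $\phi$, the real part of $\zeta^*M(t)\xi$ is at most one. Hence $t|\alpha+\bar\beta|\le\delta+Ct^2$ for $0<t\le1$. With $t=\sqrt\delta$ we get

$$|\alpha+\bar\beta|\le C\sqrt\delta.\tag{3.7}$$

*Step 2.* By symmetry, assume that the block of degree at most $k$ is in the first block column. We show that

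$$|\beta|\le k/2+C\sqrt\delta.\tag{3.8}$$

Put $a=\|\xi_1\|^2$. Since $\|M(0)\xi\|\ge1-\delta$ and $\|D_2\|_2\le1$, we have $\|D_1\xi_1\|^2\ge a-2\delta$. Moreover,

$$\|M_{11}(t)\xi_1\|^2+\|M_{21}(t)\xi_1\|^2\le a\qquad(-1\le t\le1).\tag{3.9}$$

If $N=2$, then $M_{11}=D_1$ and $M_{21}=tV$. So (3.9) at $t=1$ gives $\|V\xi_1\|^2\le2\delta$, and (3.8) follows.

If $N\ge3$, we first prove

$$\|V\xi_1\|^2\le k^2a+C\sqrt\delta.\tag{3.10}$$

We use Bernstein's inequality $\|f'\|_\infty\le\ell\|f\|_\infty$ for trigonometric polynomials of degree $\ell$. For odd $N$, it applies to $M_{21}(\sin\theta)$ and gives $\|V\|_2\le k$.

For even $N$, the function $g(t)=\|M_{11}(t)\xi_1\|^2$ is an even polynomial of degree at most $2k$ with $0\le g\le a$ on $[-1,1]$. Two applications of Bernstein's inequality to $g(\sin\theta)-a/2$ give $|g''(0)|\le2k^2a$. Therefore

$$g(t)\ge a-2\delta-k^2at^2-Ct^4,\qquad \|M_{21}(t)\xi_1\|^2\ge t^2\|V\xi_1\|^2-Ct^4.$$

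Inserting these in (3.9) with $t=\delta^{1/4}$ proves (3.10).

Next, $1-\delta\le\|\xi_1\|\|\zeta_1\|+\|\xi_2\|\|\zeta_2\|$ implies $\big|\|\zeta_2\|-\|\xi_2\|\big|\le\sqrt{2\delta}$. Hence $\|\xi_1\|\|\zeta_2\|\le1/2+\sqrt{2\delta}$. With (3.10) this gives $|\beta|^2\le k^2/4+C\sqrt\delta$, and (3.8) follows because $k\ge1$.

*Step 3.* We have $\alpha+\beta=(\alpha+\bar\beta)+2i\operatorname{Im}\beta$. By (3.7) and (3.8), there is a real $h$ with $|h|\le k$ and $|\alpha+\beta-ih|\le C\sqrt\delta$. Using $|1+w|\le1+\operatorname{Re}w+|w|^2/2$, we obtain

$$\begin{aligned}|1-\delta+\sigma(\alpha+\beta)|&\le(1-\delta)|1+ih\sigma|+C|\sigma|\sqrt\delta\\&\le1+k|\operatorname{Im}\sigma|+\tfrac12k^2|\sigma|^2+\big(C|\sigma|\sqrt\delta-\delta\big).\end{aligned}$$

The last bracket is at most $C^2|\sigma|^2/4$, which proves (3.6). $\square$

We convert this growth bound into a bound on the rate by the maximum principle. The facts about subharmonic functions that we use are in [9].

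**Lemma 3.2.** *Let $N\ge2$, $\gamma\ge1$ and $0\le R<\infty$. Let $u$ be subharmonic on $\mathbb C$, with*

$$u(0)\ge0,\qquad u\le-R\ \text{ on }[\sigma_0^2,1],\qquad u(t)\le\tfrac N2\ln|t|+O(1)\ \text{ as }t\to\infty.$$

*Suppose that $u(\sigma^2)$ is bounded by the right-hand side of (3.5) for $|\sigma|\le1$. Then*

$$R\le\sigma_0\big(k+C\sqrt{\ln\gamma+\sigma_0}\,\big).$$

*If $N=2$ and $\gamma=1$, then $R\le C\sigma_0^2$.*

*Proof.* The Green function of $\mathbb C\setminus[\sigma_0^2,1]$ with pole at infinity has the value $\ln(1/\rho_*)$ at zero. Comparing $u+R$ with $N/2$ times this function gives

$$R\le\tfrac N2\ln(1/\rho_*)\le2N\sigma_0.\tag{3.11}$$

Suppose that $2\sigma_0\le r\le1/2$. On the half-disc $|s|\le r$, $\operatorname{Re}s\ge0$, consider the subharmonic function

$$v(s)=u(\sigma_0^2-s^2)+R-k\operatorname{Re}s.$$

On the diameter, $\sigma_0^2-s^2\in[\sigma_0^2,1]$, so $v\le0$. If $\sigma^2=\sigma_0^2-s^2$, then

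$$2(\operatorname{Im}\sigma)^2=|\sigma^2|-\operatorname{Re}\sigma^2\le|s^2|+\operatorname{Re}s^2=2(\operatorname{Re}s)^2.$$

Hence $v\le R+\ln\gamma+Cr^2$ on the semicircle. The harmonic measure of the semicircle at $s=\sigma_0$ is $(4/\pi)\arctan(\sigma_0/r)$. Consequently,

$$R-k\sigma_0\le v(\sigma_0)\le\frac{4\sigma_0}{\pi r}\big(R+\ln\gamma+Cr^2\big).\tag{3.12}$$

Take $r=\sqrt{\ln\gamma+\sigma_0}$. If $r\le1/2$, then $r\ge\sqrt{\sigma_0}\ge2\sigma_0$, and (3.11) and (3.12) give $R-k\sigma_0\le C\sigma_0r$. If $r>1/2$, this inequality follows from (3.11) alone.

For $N=2$ and $\gamma=1$, take $r=2\sigma_0$ in (3.12) when $\sigma_0\le1/4$, and use (3.11) otherwise. $\square$

**Theorem 3.2.** *For each $N\ge3$ there is a constant $C_N$ with the following property. Let $\kappa\ge2$, $\gamma\ge1$ and $n\ge p^2$. Then every $N$-product method with contraction factor at most $\gamma$ satisfies*

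$$\ln\frac1\rho\le\frac{N-2+C_N\sqrt{\ln\gamma+\kappa^{-1/2}}}{\sqrt\kappa}.$$

*In particular, a contractive method has $\rho\ge1-(N-2)\kappa^{-1/2}-C_N\kappa^{-3/4}$.*

*Proof.* Let $u(t)=\ln\max\{|z|:\chi(z,t)=0\}$. This is the logarithm of the spectral radius of a companion matrix that depends polynomially on $t$. It is therefore subharmonic, by Vesentini's theorem [9].

We have $u(\sigma^2)=\ln\rho(M(\sigma))$. Thus $u\le\ln\rho$ on $[\sigma_0^2,1]$, and Lemma 2.1 gives $u(0)\ge0$ and the required growth at infinity. Apply Lemma 3.1 to the matrix $SMS^{-1}$ of Lemma 2.2, and let $\gamma'\downarrow\gamma$. Neither $u$ nor $C$ depends on $S$, so $u(\sigma^2)$ is bounded by the right-hand side of (3.5). Lemma 3.2 completes the proof. $\square$

Thus, for large $\kappa$, improving the constant $N-2$ by a fixed amount forces the contraction factor to exceed one by a fixed amount.

The same lemmas apply to coefficients that vary from step to step.

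**Theorem 3.3.** *Let $N\ge2$ and $\kappa\ge2$. In the original coordinates, fix a norm*

$$\|(X,Y)\|^2=\|A^{1/2}XS_1^T\|_F^2+\|Q^{1/2}YS_2^T\|_F^2$$

*with $S_1,S_2$ nonsingular, and fix vectors $c_1\in\mathbb R^{p_1}$ and $0\ne c_2\in\mathbb R^{p_2}$. Consider any sequence of $N$-product steps. Assume that, for all $B\in\mathcal B$ and all $b,q$, each step has $\|\mathcal H_i(B)\|\le1$ and fixes $(x_*c_1^T,y_*c_2^T)$, where $(x_*,y_*)$ solves (1.1). Then, for every $j\ge1$,*

$$\max_{B\in\mathcal B}\|\mathcal H_j(B)\cdots\mathcal H_1(B)\|\ge\begin{cases}\exp(-Cj/\kappa),&N=2,\\[2pt] \exp\!\big(-j\,[(N-2)\kappa^{-1/2}+C\kappa^{-3/4}]\big),&N\ge3.\end{cases}$$

*Proof.* Use the systems from the proof of Lemma 2.1(d). Their solutions $x_*$ and $y_*$ are proportional to $\sigma^{-1}$ and $\sigma^{-2}$. After multiplication by $\sigma^2$, each fixed point equation becomes a polynomial identity. At $\sigma=0$ it shows that every $M_i(0)$ fixes $(0,c_2)$.

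With $S=\operatorname{diag}(S_1,S_2)$, define

$$u(\sigma^2)=j^{-1}\ln\|SM_j(\sigma)\cdots M_1(\sigma)S^{-1}\|_2.$$

This is well defined by parity, and $u(0)\ge0$. It is subharmonic away from zero and continuous at zero, hence subharmonic on $\mathbb C$. Its growth at infinity is as required because the product has degree at most $jN$. Apply Lemma 3.1 with $\gamma=1$ to each factor, and then Lemma 3.2. $\square$

## 4. Methods Attaining the Bounds

For two products, the GSOR method itself is enough.

**Theorem 4.1.** *For $\rho\in[\rho_*,1)$, take*

$$\omega=1-\rho^2,\qquad\tau=\frac{1-\rho}{(1+\rho)\mu_{\min}},\qquad\vartheta=\frac{\omega}{(1-\omega)\tau}.$$

*Then GSOR has convergence factor $\rho$, and the following statements hold in the norm (1.2).*

*(a) It is semi-contractive for $\rho=\rho_*$ if $\kappa\le4$, and for $\rho=(\kappa-2)/(\kappa+2)$ if $\kappa\ge4$.*

*(b) If $\rho_*\le\rho\le(\kappa-2)/(\kappa+2)$, its contraction factor $\gamma$ satisfies $\gamma\ge1$ and*

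$$\frac{\gamma-\rho}{\gamma+\rho}\le\kappa\Big(\frac{1-\rho}{1+\rho}\Big)^2.$$

*Proof.* We use the reduction of [3]. In orthonormal coordinates for (1.2), the iteration matrix consists of scalar blocks $\rho^2$ and blocks

$$\begin{pmatrix}\rho^2&-\rho\sqrt a\\\rho\sqrt a&1-a\end{pmatrix},\qquad a=\omega\tau\mu=(1-\rho)^2\frac{\mu}{\mu_{\min}},$$

where $\mu$ runs over the eigenvalues of $Q^{-1}B^TA^{-1}B$. Such a block has determinant $\rho^2$ and trace $1+\rho^2-a$. For $B\in\mathcal B$ we have $(1-\rho)^2\le a\le(1+\rho)^2$, so both eigenvalues have modulus $\rho$.

The two singular values have product $\rho^2$ and difference $|\omega-a|$. The larger one, $s$, therefore satisfies $s-\rho^2/s=|\omega-a|$. Thus $s\le1$ exactly when $\tau\mu\le2$, which gives (a).

In case (b), $\tau\mu_{\max}\ge2$. Hence $\gamma\ge1$ and $\gamma-\rho^2/\gamma=\kappa(1-\rho)^2-\omega$. It follows that

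$$\frac{\gamma-\rho}{\gamma+\rho}=\Big(\gamma-\frac{\rho^2}{\gamma}\Big)\frac{\gamma}{(\gamma+\rho)^2}\le\frac{\kappa(1-\rho)^2}{(1+\rho)^2}.\qquad\square$$

For $\kappa\ge4$ and $n\ge4$, let $\rho_{\rm sc}$ be the infimum of $\rho$ over all semi-contractive 2-product methods with $p^2\le n$. Theorems 3.1 and 4.1 give

$$1-\frac8{\kappa+3+4/\sqrt\kappa}\ \le\ \rho_{\rm sc}^2\ \le\ 1-\frac8{\kappa+4+4/\kappa}.$$

Hence $\rho_{\rm sc}=1-4/\kappa+O(\kappa^{-2})$. Also, a semi-contractive 2-product method can attain $\rho_*$ if and only if $\kappa\le4$.

The semi-contractive class contains every GSOR method that is contractive in (1.2). Indeed, a $2\times2$ GSOR block has determinant $1-\omega$. Its norm is at most one exactly when $|1-\omega|\le1$ and its squared Frobenius norm is at most $1+(1-\omega)^2$. The squared Frobenius norm is convex in $\mu$ and equals this bound at $\mu=0$. So the condition at $\mu_{\max}$ implies it on all of $[0,\mu_{\max}]$.

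Now let $N\ge3$, $k=N-2$ and $\theta_0=\arcsin\sigma_0$. Assume that $k\theta_0<\pi/2$, and put

$$d=\frac{1-\sin k\theta_0}{1+\sin k\theta_0},\qquad\varepsilon=\frac{1-d}{kd}.$$

Rescale $Q$ so that $\mu_{\max}=\varepsilon^{-2}$. In terms of the original $Q$, this is a choice of $\vartheta$ in (1.2). With an auxiliary scalar $w$, define two half-steps:

$$\begin{aligned}\mathsf X(c):&\quad x\leftarrow\frac{wx+c\varepsilon A^{-1}(b-By)}{w+c\varepsilon},\quad\text{then }w\leftarrow w+c\varepsilon;\\ \mathsf Y(c):&\quad y\leftarrow y+c\varepsilon w\,Q^{-1}(B^Tx+q).\end{aligned}$$

**Method 4.1.** *One step consists of the following operations.*

1. *Set $w=1$ and perform $\mathsf X(1)$, $\mathsf Y(1)$.*
2. *Restore $x$ to its value at the start of the step, and reset $w=1$.*
3. *Perform $k$ alternating half-steps $\mathsf X,\mathsf Y,\mathsf X,\dots$, with $c=1$ in the last one and $c=2$ in the others.*

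For $N=3$ this has the form of the symmetric Uzawa iteration of Bank, Welfert and Yserentant [2]; see also [8]. For larger $N$, the half-steps with $c=2$ form a Chebyshev recurrence.

**Theorem 4.2.** *Let $N\ge3$ and $k\theta_0<\pi/2$. Method 4.1 is an $N$-product method. It is semi-contractive in the norm $(x^TAx+y^TQy)^{1/2}$ with the rescaled $Q$, and*

$$\rho\le\max\Big\{\sqrt d,\ \cos\frac\pi{2k}\Big\}.\tag{4.1}$$

*For fixed $N$ and $\kappa\to\infty$, the right-hand side is $1-(N-2)/\sqrt\kappa+O(\kappa^{-1})$.*

*Proof.* There are $k+2=N$ half-steps. Each uses one product and fixes the solution. The final value of $w$ is $1+k\varepsilon=1/d$.

Consider the error components $(x,y)$ that belong to a singular value $\sigma=\sin\theta$ of $\bar B$, where $0\le\theta\le\pi/2$. In terms of $\tilde x=wx$, the half-steps are

$$\tilde x\leftarrow\tilde x-c\sigma y,\qquad y\leftarrow y+c\sigma\tilde x.$$

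Let $G(\phi)$ be the counterclockwise rotation through $\phi$, and define $(\xi_j,\eta_j)^T=G(j\theta)(x,y\cos\theta)^T$. Then

$$\xi_{j+1}=\xi_{j-1}-2\sigma\eta_j,\qquad\eta_{j+1}=\eta_{j-1}+2\sigma\xi_j.$$

After operations 1 and 2, the current pair is $(x,\ x\sin\theta+y\cos^2\theta)=(\xi_0,\eta_1)$. The half-steps with $c=2$ produce $\xi_2,\eta_3,\dots$ up to index $k$. The last half-step produces the mean of the terms with indices $k-1$ and $k+1$, which is $\cos\theta$ times the term with index $k$. Therefore

$$M(\sigma)=D\,G(k\theta)\begin{pmatrix}1&0\\0&\cos\theta\end{pmatrix},\qquad D=\begin{cases}\operatorname{diag}(d\cos\theta,\,1),&k\text{ odd},\\\operatorname{diag}(d,\,\cos\theta),&k\text{ even}.\end{cases}$$

Each factor has norm at most one, and the remaining $m-n$ components are multiplied by $d$. So the method is semi-contractive.

The eigenvalues of $M(\sigma)$ are those of $\operatorname{diag}(\alpha,\beta)G(k\theta)$. Here $(\alpha,\beta)=(d\cos\theta,\cos\theta)$ for odd $k$, and $(\alpha,\beta)=(d,\cos^2\theta)$ for even $k$. If $\beta\le\alpha$, the spectral radius is at most $d$.

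Suppose that $\beta>\alpha$. If $\theta>\pi/(2k)$, the spectral radius is at most $\beta\le\cos(\pi/(2k))$. If $\theta_0\le\theta\le\pi/(2k)$, then $\alpha/\beta\ge d$ gives

$$\frac{\beta-\alpha}{\beta+\alpha}\le\frac{1-d}{1+d}=\sin k\theta_0\le\sin k\theta.$$

The discriminant $(\beta-\alpha)^2-(\alpha+\beta)^2\sin^2k\theta$ is then nonpositive, and the spectral radius is $\sqrt{\alpha\beta}\le\sqrt d$. This proves (4.1). Finally, $\sqrt d=1-k\sigma_0+O(\sigma_0^2)$. $\square$

Theorems 3.2 and 4.2 together give the optimal factor $1-(N-2)/\sqrt\kappa+O(\kappa^{-3/4})$, for both contractive and semi-contractive methods. Table 4.1 lists values of the explicit formulas.

**Table 4.1.** Convergence factors per step, evaluated from the formulas above.

| | $N$ | $\kappa=100$ | $\kappa=400$ | $\kappa=10^4$ |
|---|---|---|---|---|
| Lower bound from (3.2) | 2 | 0.96054 | 0.99003 | 0.99960 |
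| Semi-contractive GSOR | 2 | 0.96078 | 0.99005 | 0.99960 |
| Method 4.1, bound (4.1) | 3 | 0.90453 | 0.95119 | 0.99005 |
| Method 4.1, bound (4.1) | 4 | 0.81735 | 0.90465 | 0.98020 |
| Optimal GSOR (not contractive) | 2 | 0.81818 | 0.90476 | 0.98020 |

**Remark 4.1.** The semi-contractive methods above can be made strict contractions on $\mathcal B$ with an arbitrarily small change in $\rho$. Replace $\mathcal H$ by $(1-t)\mathcal H+tI$ with small $t>0$, which needs no further product. In an inner product norm, this map preserves the length of a vector only if $\mathcal H$ fixes that vector. For $B\in\mathcal B$ the only such vector is zero.

**Remark 4.2.** The lower bounds concern the norm of the iteration matrix on the whole state. They do not exclude monotone decay of part of the state from special starting values. For odd $N$, for example, the last product of Method 4.1 can be stored and reused in the next step without changing $x$ and $y$. It then becomes part of the state. For large $\kappa$ and $n\ge9$, Theorems 3.1 and 3.2 show that the resulting $(N-1)$-product method is not contractive in any norm independent of $B$.
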